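# Detection Power of the Domain Transformed BH Procedure: A Short Proof by Slicing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a sensor network (SNET) in which every sensor tests for an object in its own vicinity and the false discovery rate (FDR) is constrained. Ermis and Saligrama showed that a local transformation of the $p$ values improves the detection power of the Benjamini–Hochberg (BH) procedure and leaves its FDR unchanged. In this paper we give a short, self-contained proof of their theorem. We first condition an observation on a random level set of its likelihood ratio. We then rank it within this set twice, once by likelihood ratio and once by $p$ value. The two ranks have the same distribution. The first is the transformed $p$ value, and the second never exceeds the original $p$ value. The argument needs no regularity of the densities, and it covers multi-dimensional observations and non-identical sensors. Finally, we discuss the optimality of threshold strategies and robustness to errors in the null distribution.

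## 1 Introduction

A SNET whose sensors have a short range faces one hypothesis test per sensor. The BH procedure [1] controls the FDR of these tests without knowing how many objects are present. However, it reacts only to small $p$ values, and an object need not produce small $p$ values.

Ermis and Saligrama [4] addressed this with the domain transformed BH (DTBH) procedure, in which each sensor first rearranges its $p$ domain so that the density under the positive hypothesis decreases. Their main result is that DTBH controls the FDR at the same level as BH and, for every $k$, is at least as likely to declare its first $k$ $p$ values significant [4, Theorem 3.9 with Propositions 3.3–3.5]. This is the result we reprove. We do not revisit the distributed implementation.

The argument in [4] constructs the rearranged measure, verifies its properties one at a time, compares order statistics, and then inserts the positive observations one by one. The sequel [5] gives separate theorems for uniformity, stochastic minimality and concavity, and deduces that no other transformation gives BH more power. It assumes a nowhere constant likelihood ratio and notes that the general case needs longer proofs. Chi [3] studies the same level sets asymptotically. The shortest complete route known to us combines five standard facts:

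1. the randomized probability integral transform [12];
2. the Neyman–Pearson lemma for randomized tests (see [14] for a recent proof);
3. concavity of the resulting power curve (see [10, Section 3]);
4. the quantile coupling of stochastically ordered variables;
5. monotonicity of the BH procedure.

Our proof keeps the first and the last of these, and proves both. The middle three are replaced by a single conditioning, which produces the coupling explicitly. The comparison of the two $p$ values then comes down to the fact that restricting a measure to a subset cannot increase it.

The ingredients are classical. The random level is the auxiliary variable of slice sampling [9, 11], and conditioning on it is a probabilistic form of the layer cake argument for rearrangement inequalities [8]. The link between decreasing densities and mixtures of uniform distributions is due to Khinchine [7]. The FDR computation is the known replacement argument, for which see [2] and the second proof of Theorem 1 in [15]. Our contribution is the comparison of two ranks on one slice in Proposition 3.3, which we have not seen used for this problem.

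Section 2 describes the model. Section 3 proves the main theorem (Theorem 3.4), followed by the companion result of [4] on threshold strategies. Section 4 discusses robustness. The appendix checks that our formula for the transformation agrees with the construction in [4].

## 2 Setup

### 2.1 Sensing Model

The set $\mathcal S$ of $m$ sensors is split in an arbitrary, unknown way into a set $\mathcal S_0$ of $m_0$ sensors under the null hypothesis $H_0$ and a set $\mathcal S_1$ of $m_1$ sensors under the positive hypothesis $H_1$. As in the ideal sensing model of [4], the observations $Y_s$ are independent and their distributions under each hypothesis are known:

$$H_0:\ Y_s\sim \mu_s,\qquad\qquad H_1:\ Y_s\sim f_s\,d\mu_s .$$

Here $\mu_s$ is a probability measure on any measurable space, and $f_s$ is any finite-valued probability density with respect to $\mu_s$. The untransformed $p$ value is $P_s=\psi_s(Y_s)$, where $\psi_s$ is any measurable map into $[0,1]$ with

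$$\mu_s\{\psi_s\le t\}\le t,\qquad 0\le t\le 1. \tag{1}$$

In [4], $\mu_s$ is Lebesgue measure on $(0,1)$ and $\psi_s$ is the identity. In its multi-dimensional version, $\mu_s$ is Lebesgue measure on the unit cube.

### 2.2 Formulation and Objective

A procedure declares $H_1$ on a set $D\subset\mathcal S$. We write $R=|D|$ for the number of declarations, $V=|D\cap\mathcal S_0|$ for the false alarms, $S=R-V$ for the detections, and $T=m_1-S$ for the misses. Then $FDR=E\{V/R\}$, with $0/0=0$. Our objective is to compare the sets $D$ that BH produces before and after the transformation, for every $m$ and every configuration of hypotheses.

## 3 FDR Control and Detection Power

**BH procedure:** Fix $\gamma\in(0,1)$ and let $l_k=k\gamma/m$. For $p\in[0,1]^m$ let $N_k(p)=\#\{s:p_s\le l_k\}$, and define

$$R(p)=\max\{0\le k\le m: N_k(p)\ge k\},\qquad D(p)=\{s:p_s\le l_{R(p)}\}.$$

The set $D(p)$ has exactly $R=R(p)$ elements, since otherwise $N_{R+1}\ge N_R\ge R+1$. Thus the first $k$ $p$ values are declared significant precisely when $R(p)\ge k$. Lowering $p$ values cannot decrease any $N_k$, so

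$$q_s\le p_s\ \text{ for all } s\quad\Longrightarrow\quad R(q)\ge R(p)\ \text{ and }\ D(q)\supset D(p). \tag{2}$$

We include the standard proof of FDR control so that nothing has to be quoted.

**Lemma 3.1** *Suppose that for each $s\in\mathcal S_0$, $P_s$ is independent of the vector of the other $p$ values and $\Pr\{P_s\le t\}\le ct$ for all $t\in[0,1]$. Then the BH procedure has $FDR\le c\gamma m_0/m$. If these $P_s$ are uniform, then $FDR=\gamma m_0/m$.*

Proof: Let $R_s\ge\max(R,1)$ be the number of declarations when $P_s$ is replaced by $0$. If $s\in D$, then $P_s\le l_R\le l_{R_s}$. Conversely, if $P_s\le l_{R_s}$, the replacement does not change $N_{R_s}$, so $R=R_s$ and $s\in D$. Hence

$$\frac VR=\sum_{s\in\mathcal S_0}\frac{I\{P_s\le \gamma R_s/m\}}{R_s}.$$

Since $P_s$ is independent of $R_s$, each term has mean at most $c\gamma/m$, and exactly $\gamma/m$ in the uniform case. ∎

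### 3.1 The Domain Transformation as a Rank

We now consider one sensor and drop the subscript $s$. Let $U,W\sim U(0,1)$ be independent of each other and of $Y$. The transformed $p$ value is

$$\hat P=\mu\{f>f(Y)\}+U\,\mu\{f=f(Y)\}. \tag{3}$$

This closed form appears in [5, footnote 2]. The DTBH procedure is the BH procedure applied to the values $\hat P_s$, with independent randomization at each sensor. The variable $W$ is used only in the analysis. The following example shows its role.

**Example:** Let $\mu$ be Lebesgue measure on $(0,1)$, $f(y)=2y$ and $P=Y$. Then $\hat P=1-Y$, which may well exceed $P$. Under $H_1$, draw the height $Z=Wf(Y)$. The point $(Y,Z)$ is uniform on the triangle under the graph of $f$, so given $Z$ the observation is uniform on the slice $(Z/2,1)$. Its distance to the right end of the slice is $\hat P$. Its distance to the left end, $Q=Y-Z/2$, has the same distribution, and $Q\le P$. ∎

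In general the two distances become two ranks. For a finite measure $\nu$ and a measurable real function $\phi$, define the rank of $Y$ by

$$r(\nu,\phi)=\nu\{\phi<\phi(Y)\}+U\,\nu\{\phi=\phi(Y)\}.$$

Thus $\hat P=r(\mu,-f)$. The next lemma is the randomized probability integral transform [12]. It says that the distribution of a rank does not depend on $\phi$.

**Lemma 3.2** *If $\nu$ has total mass $a>0$ and $Y\sim\nu/a$, then $r(\nu,\phi)\sim U(0,a)$ for every $\phi$.*

Proof: By scaling, take $a=1$. Let $F$ be the distribution function of $X=\phi(Y)$, order pairs lexicographically, and for $u\in[0,1]$ put

$$\rho(x,u)=\Pr\{(X,U)\preceq(x,u)\}=F(x^-)+u\,\big(F(x)-F(x^-)\big).$$

Then $\rho$ is nondecreasing and the rank is $r=\rho(X,U)$. Each $t\in(0,1)$ equals $\rho(x,u)$ for $x=\min\{x':F(x')\ge t\}$ and a suitable $u$. The event $\{(X,U)\preceq(x,u)\}$ has probability $t$, contains $\{r<t\}$, and is contained in $\{r\le t\}$. So $\Pr\{r<t\}\le t\le\Pr\{r\le t\}$ for all $t\in(0,1)$, which means that $r$ is uniform. ∎

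### 3.2 Two Ranks on One Slice

All the properties of the transformation now follow together.

**Proposition 3.3**

**a)** *Under $H_0$, $\hat P\sim U(0,1)$.*

**b)** *Under $H_1$, $\hat P$ has a nonincreasing density on $(0,1)$.*

**c)** *Under either hypothesis there is a function $Q$ of $(Y,U,W)$ that has the distribution of $\hat P$ and satisfies $Q\le P$.*

Proof: Let $\nu_z$ be the restriction of $\mu$ to the slice $\{f>z\}$, and let $a_z$ be its mass. Put $Z=-1$ under $H_0$ and $Z=Wf(Y)$ under $H_1$. In the latter case $(Y,Z)$ has density $I\{0<z<f(y)\}$ with respect to $d\mu(y)\,dz$. So in both cases, given $Z=z$, we have $Y\sim\nu_z/a_z$, and $U$ is still uniform and independent of $Y$.

Almost surely $f(Y)>Z$, so both sets in (3) lie inside the slice. Therefore

$$\hat P=r(\nu_Z,-f).$$

Now rank $Y$ in the same slice by its $p$ value. By (1),

$$Q:=r(\nu_Z,\psi)\ \le\ \mu\{\psi\le P\}\ \le\ P .$$

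By Lemma 3.2, given $Z$, both $\hat P$ and $Q$ are $U(0,a_Z)$. This proves c). It proves a) because $a_{-1}=1$. It proves b) because the density of $\hat P$ is then $t\mapsto E\{I\{t<a_Z\}/a_Z\}$. ∎

### 3.3 Performance Comparisons

We can now prove the main theorem. Write $\mathbf P=(P_s)_{s\in\mathcal S}$ and $\hat{\mathbf P}=(\hat P_s)_{s\in\mathcal S}$.

**Theorem 3.4** *For every configuration of hypotheses:*

**a)** *The DTBH procedure has $FDR=\gamma m_0/m$. This is also the FDR of the BH procedure when the null $p$ values are uniform.*

**b)** *For every integer $k$,*

$$\Pr\{R(\hat{\mathbf P})\ge k\}\ \ge\ \Pr\{R(\mathbf P)\ge k\}.$$

*More generally, $E\{\Psi(D(\hat{\mathbf P}))\}\ge E\{\Psi(D(\mathbf P))\}$ for every real function $\Psi$ on subsets of $\mathcal S$ that is nondecreasing under inclusion.*

Proof: **a)** Combine Proposition 3.3 a) with Lemma 3.1.

**b)** Apply Proposition 3.3 c) at every sensor, using independent triples $(Y_s,U_s,W_s)$. The vectors $\mathbf Q=(Q_s)$ and $\hat{\mathbf P}$ have independent coordinates and equal marginals, so they have the same distribution. By (2), $D(\mathbf Q)\supset D(\mathbf P)$. Apply $\Psi$ and take expectations. The first assertion is the case $\Psi(D)=I\{|D|\ge k\}$. ∎

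**Remark:** The choice $\Psi(D)=I\{|D\cap\mathcal S_1|\ge k\}$ shows that the gain also holds for correct detections, so DTBH has no more misses on average than BH. The choice $\Psi(D)=I\{D\supset B\}$ shows that any prescribed group $B$ of sensors is at least as likely to be declared. Strict inequality cannot hold in general: if $\mu$ is Lebesgue measure on $(0,1)$, $P=Y$ and $f$ is strictly decreasing, then $\hat P=P$.

**Threshold Strategies:** Theorem 3.7 of [4] states that once the density is decreasing, a threshold strategy is optimal when all object locations are equally likely. The proof there takes the sensors to be independent, and optimality means that any rule can be replaced by a threshold rule with the same number of declarations and no larger FDR. This result is not needed for Theorem 3.4. We derive it by ordering posterior probabilities, an idea we take from [6, 13]. Independent hypotheses with a common prior $\pi$ are the case $w(b)=\pi^b(1-\pi)^{m-b}$ below.

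**Theorem 3.5** *Let $\mathcal S_1$ be random, with $\Pr\{\mathcal S_1=B\}=w(|B|)$. Given $\mathcal S_1$, let the $p$ values be independent, uniform under $H_0$, and with a common nonincreasing density $f$ under $H_1$. Suppose a rule based on the $p$ values makes $R$ declarations. Then declaring the $R$ smallest $p$ values instead increases neither $E\{V/R\}$ nor $E\{T\}$.*

Proof: Condition on the vector $p$ of $p$ values, whose entries are almost surely distinct. The posterior probability of $\mathcal S_1=B$ is $C\,w(|B|)\prod_{s\in B}f(p_s)$, with $C=C(p)>0$. Let $\eta_s=\Pr\{s\in\mathcal S_1\mid p\}$. In $\eta_i-\eta_j$ the sets that contain both indices cancel, so for $p_i<p_j$,

$$\eta_i-\eta_j=C\,\big(f(p_i)-f(p_j)\big)\sum_{B\subset\mathcal S\setminus\{i,j\}}w(|B|+1)\prod_{s\in B}f(p_s)\ \ge 0 .$$

Hence, among sets $D$ of size $R$, the $R$ smallest $p$ values maximize $E\{S\mid p\}=\sum_{s\in D}\eta_s$. Since $V=R-S$ and $T=m_1-S$, they minimize both $E\{V/R\mid p\}$ and $E\{T\mid p\}$. Now average over $p$. ∎

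## 4 Robustness of DTBH

**Uncertain positive distribution:** Suppose that $\hat P$ is computed from $f$ while the true density under $H_1$ is $h(f)$, with $h$ nondecreasing and unknown. Take $Z=Wh(f(Y))$ and the slices $\{h(f)>z\}$ in the proof of Proposition 3.3. The slice still contains both sets in (3), so Proposition 3.3 and Theorem 3.4 hold unchanged. Also, (3) is unaffected when $f$ is replaced by the mixture density $1-\pi+\pi f$ with $0<\pi\le1$, so knowledge of the mixture suffices.

**Uncertain null distribution:** A bound on the true null density carries over to the FDR.

**Proposition 4.1** *Let the observations be independent, and let each $Y_s$ with $s\in\mathcal S_0$ have density at most $1+\epsilon$ with respect to $\mu_s$. Then the DTBH procedure has $FDR\le(1+\epsilon)\gamma m_0/m$.*

Proof: The distribution of $(Y_s,U_s)$ is at most $1+\epsilon$ times its nominal distribution. Proposition 3.3 a) therefore gives $\Pr\{\hat P_s\le t\}\le(1+\epsilon)t$, and Lemma 3.1 applies. ∎

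Theorem 4.3 of [4] asserts $FDR\le(1+\epsilon)\gamma$ under the condition $|F_0(x)-x|\le\epsilon x$ on the distribution function of the untransformed null $p$ value. That condition is not sufficient, because the transformation need not preserve it.

**Example:** Take $m=m_0=1$, $\gamma<1/2$, $0<\epsilon<1$ and $f(y)=2y$, so that $\hat P=1-P$. Let $P$ have the mixture distribution $(1-\epsilon)U(0,1)+\epsilon\,U(1-\gamma,1)$. Then $(1-\epsilon)x\le F_0(x)\le x$, but

$$FDR=\Pr\{P\ge1-\gamma\}=(1-\epsilon)\gamma+\epsilon>(1+\epsilon)\gamma .$$

This does not affect the results for the ideal sensing model. ∎

## 5 Appendix

**Agreement of (3) with the original transformation:** Let $\alpha(z)=\mu\{f\ge z\}$ and $\beta(z)=\int_{\{f\ge z\}}f\,d\mu$. The construction in [4, Section 3.2] defines a distribution function by $\hat F(\alpha(z))=\beta(z)$, interpolated linearly across the jumps of $\alpha$. It then draws $\hat P$ uniformly from the set where the density of $\hat F$ equals $f(Y)$. A density is determined only almost everywhere, and we use its monotone version.

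The function $\alpha$ is nonincreasing and left continuous, with $\alpha(0)=1$ and $\alpha(\infty)=0$. So $f^*(t)=\max\{z\ge0:\alpha(z)\ge t\}$ is well defined for $0<t<1$, and

$$f^*(t)\ge z\iff t\le\alpha(z).$$

This has two consequences. First, $f^*$ has the same distribution under Lebesgue measure as $f$ has under $\mu$, whence $\int_0^{\alpha(z)}f^*=\beta(z)$. Second,

$$(\alpha(z^+),\alpha(z))\ \subset\ \{f^*=z\}\ \subset\ [\alpha(z^+),\alpha(z)].$$

These closed intervals therefore cover $(0,1)$, and $t\mapsto\int_0^tf^*$ is linear on each of them. It follows that $f^*$ is the density of $\hat F$.

For $z=f(Y)$ the set $\{f^*=z\}$ is nonempty almost surely under $\mu$, by the first consequence, and hence also under $f\,d\mu$. A uniform point of this set is $\alpha(z^+)+U(\alpha(z)-\alpha(z^+))$. Since $\alpha(z^+)=\mu\{f>z\}$, this is (3). ∎

## References

[1] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57:289–300, 1995.

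[2] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29:1165–1188, 2001.

[3] Z. Chi. False discovery rate control with multivariate $p$-values. *Electronic Journal of Statistics*, 2:368–411, 2008.

[4] E. B. Ermis and V. Saligrama. Distributed detection in sensor networks with limited range sensors. arXiv:cs/0701178, 2007.

[5] E. B. Ermis and V. Saligrama. Distributed detection in sensor networks with limited range multi-modal sensors. arXiv:0809.1900, 2008.

[6] R. Heller and S. Rosset. Optimal control of false discovery criteria in the two-group model. arXiv:1902.00892, 2019.

[7] A. Ya. Khinchine. On unimodal distributions. *Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.*, 2:1–7, 1938.

[8] E. H. Lieb and M. Loss. *Analysis*. American Mathematical Society, second edition, 2001.

[9] R. M. Neal. Slice sampling. *Annals of Statistics*, 31:705–767, 2003.

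[10] E. A. Peña, J. D. Habiger, and W. Wu. Power-enhanced multiple decision functions controlling family-wise error and false discovery rates. *Annals of Statistics*, 39:556–583, 2011.

[11] G. O. Roberts and J. S. Rosenthal. Convergence of slice sampler Markov chains. *Journal of the Royal Statistical Society, Series B*, 61:643–660, 1999.

[12] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139:3921–3927, 2009.

[13] W. Sun and T. T. Cai. Oracle and adaptive compound decision rules for false discovery rate control. *Journal of the American Statistical Association*, 102:901–912, 2007.

[14] R. V. Tabri. A partial-matching proof of the Neyman–Pearson lemma. arXiv:2611.07368, 2026.

[15] R. Wang. Elementary proofs of several results on false discovery rate. arXiv:2201.09350, 2022.
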